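# A SHORT PROOF OF THE LIMIT THEOREM FOR RELAXED COMPLEMENTARITY FORMULATIONS OF ℓ₀-NORM MINIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract:** The ℓ₀-norm can be minimized over a polyhedron through a complementarity formulation, whose constraints are often relaxed by a parameter ε. Feng, Mitchell, Pang, Shen and Wächter proved that, as ε tends to zero, every limit of local minimizers of the relaxation is nondominated and is an extreme point of its piece of the polyhedron. We derive both properties from one elementary inequality, without multipliers, constraint qualifications, second-order conditions or duality. The inequality also shows that the limit is the unique minimizer of an explicitly weighted ℓ₁-norm. For nonlinear problems with twice continuously differentiable data, we prove their companion second-order result assuming convergent multipliers, strict complementarity and a rank condition on the limiting piece. An example shows that linear independence of the functional constraint gradients alone cannot replace this rank condition.

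**Key words:** *ℓ₀-norm minimization, complementarity constraints, relaxation, weighted ℓ₁-norm*

**Mathematics Subject Classification:** *90C33, 90C26, 90C46*

## 1 Introduction

Let $\|x\|_0$ count the nonzero entries of $x\in\mathbb R^n$. Given $A\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$, the search for a sparsest point of a polyhedron is the problem

$$
\begin{array}{ll}
\underset{x}{\text{minimize}} & \|x\|_0\\
\text{subject to} & x\in X\triangleq\{x: Ax\ge b\}.
\end{array}\tag{1.1}
$$

Feng, Mitchell, Pang, Shen and Wächter [3] express (1.1) with complementarity constraints and relax these in the manner of Scholtes [9]. Their main result [3, Theorems 4.4 and 4.7] concerns any limit $x^*$ of local minimizers of the relaxed problems. It states that $x^*$ is an extreme point of its *piece*

$$\mathcal P(x^*)\triangleq\{x\in X: x_j=0\text{ whenever }x_j^*=0\},$$

and that $x^*$ is *nondominated*: no $y\in X$ satisfies $|y|\le|x^*|$ and $|y|\ne|x^*|$, with absolute values taken componentwise.

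The proof of extremality in [3] has several stages. It uses the constant rank constraint qualification and an external theorem to obtain second-order necessary conditions. It then solves for the Karush-Kuhn-Tucker (KKT) multipliers by cases, describes the critical cone, and finds a direction of negative curvature in that cone. Nondominance has a separate, direct proof. A third argument, by linear programming duality, shows that $x^*$ minimizes some weighted $\ell_1$-norm [3, Proposition 4.8]. We know of no other proofs of these results. The related analyses [1, 5] treat cardinality-constrained problems, also by means of multipliers and constraint qualifications.

The purpose of this paper is to replace the three arguments with one. After the auxiliary variables are inverted, the constraints are linear jointly in the variables and the relaxation parameter. All the relaxed problems are then slices of a single polyhedron, and one convex combination compares $x^*$ with every point of $X$.

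Several ingredients come from earlier work. Moving a relaxed minimizer along a direction that is feasible at $x^*$ is the idea behind [3, Theorem 4.7]. Concave surrogates of the $\ell_0$-norm over polyhedra were studied by Mangasarian [6] and by Rinaldi, Schoen and Sciandrone [8], whose surrogates include negative powers. Introducing bounds $s\ge|x|$ and linearizing a concave penalty is the usual derivation of reweighted $\ell_1$-minimization [2, Section 2.3]; see also [10]. A midpoint argument for local minimizers of a fixed strictly concave penalty appears in [11, Theorem 2.4]. What we add is the single polyhedron, which makes these ideas apply to the limit $x^*$ itself.

Section 1.1 states the relaxation, and Section 2 contains the complete proof of the main theorem. Section 3 treats the nonlinear companion result [3, Theorem 4.9]. That statement is false if its linear independence hypothesis refers to gradients in all $n$ variables, so we prove a corrected version and give a counterexample. Section 4 concludes.

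### 1.1 The relaxed formulation

Let $\mathbf 1_n$ be the vector of ones and let $\circ$ denote the componentwise product. Fix a vector $\gamma\in\mathbb R^n$ with positive entries. For $\varepsilon>0$, the relaxed half-complementarity formulation NLP($\varepsilon$) of [3] is

$$
\begin{array}{ll}
\underset{x,\,\xi}{\text{minimize}} & \gamma^T(\mathbf 1_n-\xi)\\
\text{subject to} & x\in X,\quad 0\le\xi\le\mathbf 1_n\\
\text{and} & -\varepsilon\mathbf 1_n\le\xi\circ x\le\varepsilon\mathbf 1_n.
\end{array}\tag{1.2}
$$

For a positive vector $s$, we write $\varepsilon/s$ for the vector with entries $\varepsilon/s_j$. Throughout, $\{\varepsilon_k\}$ is a sequence of positive scalars tending to zero.

## 2 Convergence of Local Minimizers

Parts (b) and (c) of the following theorem are Theorems 4.7 and 4.4 of [3]. Part (a) sharpens the weighted $\ell_1$ conclusion of that paper by supplying the weights and asserting uniqueness.

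**Theorem 2.1.** *Let $(x^k,\xi^k)$ be a local minimizer of (1.2) with $\varepsilon=\varepsilon_k$, and suppose that $x^k\to x^*$. Define*

$$s_j^k\triangleq\max\{|x_j^k|,\varepsilon_k\}\quad\text{and}\quad w_j^k\triangleq\gamma_j/(s_j^k)^2,\qquad j=1,\dots,n.$$

(a) *For all sufficiently large $k$, the point $x^*$ is the unique minimizer of $\sum_j w_j^k|y_j|$ over $y\in X$.*

(b) *The point $x^*$ is nondominated in $X$.*

(c) *The point $x^*$ is an extreme point of $\mathcal P(x^*)$.*

*Proof.* Consider the polyhedron

$$Q\triangleq\{(x,s,\varepsilon): Ax\ge b,\ \ -s\le x\le s,\ \ s\ge\varepsilon\mathbf 1_n\}.$$

If $(x,s,\varepsilon)\in Q$ and $\varepsilon>0$, then $(x,\varepsilon/s)$ is feasible for NLP($\varepsilon$). With $x=x^k$ fixed, the feasible $\xi$ in NLP($\varepsilon_k$) form the box $0\le\xi\le\varepsilon_k/s^k$, so local optimality forces $\xi^k=\varepsilon_k/s^k$.

The points $p^k\triangleq(x^k,s^k,\varepsilon_k)\in Q$ converge to $p^*\triangleq(x^*,|x^*|,0)\in Q$. For all large $k$ we have $2p^k-p^*\in Q$. Indeed, an inequality of $Q$ that is strict at $p^*$ holds at $2p^k-p^*$ by continuity, and one that is tight at $p^*$ has twice as much slack at $2p^k-p^*$ as at $p^k$.

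Fix such a $k$, and write $s=s^k$ and $w=w^k$. Given $y\in X$, put $q\triangleq(y,|y|,0)\in Q$ and $u\triangleq|y|-|x^*|$. For $0\le t\le\frac12$, convexity gives

$$\big(x^k+t(y-x^*),\ s+tu,\ \varepsilon_k\big)=(1-2t)\,p^k+t\,(2p^k-p^*)+t\,q\ \in\ Q.\tag{2.1}$$

These points yield feasible pairs of NLP($\varepsilon_k$) that tend to $(x^k,\xi^k)$ as $t\downarrow0$. Hence, for small $t>0$,

$$0\ \le\ \sum_{j=1}^n\gamma_j\left(\frac1{s_j}-\frac1{s_j+tu_j}\right)\ =\ t\,w^Tu-t^2\sum_{j=1}^n\frac{w_ju_j^2}{s_j+tu_j}.\tag{2.2}$$

The last sum is positive unless $u=0$. Therefore

$$w^T|y|>w^T|x^*|\qquad\text{for all }y\in X\text{ with }|y|\ne|x^*|,\tag{2.3}$$

which proves (b). No $y\in X$ other than $x^*$ has $|y|=|x^*|$, since $(y+x^*)/2$ would then dominate $x^*$. Thus (2.3) also proves (a).

Finally, if (c) fails, then $x^*\pm d\in\mathcal P(x^*)$ for some $d\ne0$. Since $d_j=0$ wherever $x_j^*=0$, we may shrink $d$ so that $|d|\le|x^*|$. Then $|x^*+d|+|x^*-d|=2|x^*|$, contradicting (a). □

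We also recover [3, Corollary 4.5].

**Corollary 2.2.** *In the setting of Theorem 2.1, if $X\subseteq\mathbb R^n_+$, then $x^*$ is an extreme point of $X$.*

*Proof.* The function in part (a) is linear on $X$, and $x^*$ is its unique minimizer. □

Part (a) can exclude points that (b) and (c) allow. Take $\gamma=\mathbf 1_2$ and the following instance of [3, (4.19)]:

$$X=\{x\in\mathbb R^2: 2x_1+x_2\ge5,\ \ x_1+2x_2\ge4\}.$$

The vertex $(2,1)$ is nondominated. If it were a limit of local minimizers, then $w^k\to(\frac14,1)$, and (a) with $y=(4,0)$ would give $1\ge\frac32$.

## 3 The Nonlinear Problem

In this section the objective of (1.2) is replaced by $f(x)+\gamma^T(\mathbf 1_n-\xi)$, and

$$X\triangleq\{x: c_i(x)=0\ (i\in\mathcal E),\ \ c_i(x)\le0\ (i\in\mathcal I)\}.$$

Here $\mathcal E$ and $\mathcal I$ are finite, and $f$ and the $c_i$ are twice continuously differentiable. We keep the name NLP($\varepsilon$). Let $\mathcal A(x)\triangleq\{i\in\mathcal I:c_i(x)=0\}$ and $L(x,\lambda)\triangleq f(x)+\sum_i\lambda_ic_i(x)$. A point $x^*$ with zero set $\mathcal J\triangleq\{j:x_j^*=0\}$ determines the piece

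$$
\begin{array}{ll}
\underset{x}{\text{minimize}} & f(x)\\
\text{subject to} & x\in X\quad\text{and}\quad x_j=0,\ \ j\in\mathcal J.
\end{array}\tag{3.1}
$$

### 3.1 KKT and second-order conditions

At a KKT point of a nonlinear program, a direction is *critical* if it satisfies the linearized equality and active inequality constraints, with equality for each inequality whose multiplier is positive. The *second-order necessary condition* (SONC) requires the Hessian form of the Lagrangian to be nonnegative on all critical directions.

For NLP($\varepsilon$), let $\eta$ and $\mu^\pm$ be the multipliers of $\xi\le\mathbf 1_n$ and $\pm\,\xi\circ x\le\varepsilon\mathbf 1_n$, and put $\mu\triangleq\mu^+-\mu^-$. The KKT conditions include

$$\nabla_xL(x,\lambda)+\mu\circ\xi=0,\qquad 0\le\xi\perp-\gamma+\mu\circ x+\eta\ge0,\qquad 0\le\eta\perp\mathbf 1_n-\xi\ge0.\tag{3.2}$$

The Hessian form in a direction $(d,\delta)$ is

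$$d^T\nabla_{xx}^2L(x,\lambda)\,d+2\sum_{j=1}^n\mu_jd_j\delta_j.\tag{3.3}$$

### 3.2 Limits of second-order points

Given $x^*$, let $B(x)$ be the matrix whose rows are the gradients $\nabla c_i(x)^T$ for $i\in\mathcal E\cup\mathcal A(x^*)$ and the unit vectors $e_j^T$ for $j\in\mathcal J$. For a sequence $x^k\to x^*$ we use the condition

$$\operatorname{rank}B(x^k)\le\operatorname{rank}B(x^*)\quad\text{for all large }k.\tag{3.4}$$

It holds when the $c_i$ are affine. It also holds when the rows of $B(x^*)$ are linearly independent, which is the condition SP-LICQ of [4]. The latter is the independence hypothesis of [3, Theorem 4.9] with the gradients restricted to the variables $x_j$, $j\notin\mathcal J$.

The proof below uses the direction of [3, (4.15)], and replaces the projection estimate of that paper by compactness.

**Theorem 3.1.** *Let $(x^k,\xi^k)$ be a KKT point of NLP($\varepsilon_k$) that satisfies the SONC with multipliers $(\lambda^k,\eta^k,\mu^k)$, and suppose that $(x^k,\lambda^k)\to(x^*,\lambda^*)$. Assume (3.4), and assume that $\lambda_i^*>0$ for all $i\in\mathcal A(x^*)$. Then $x^*$ is a KKT point of (3.1) and satisfies the SONC, with $\lambda^*$ as the multiplier of the functional constraints.*

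*Proof.* Take $k$ so large that $\mathcal A(x^k)\subseteq\mathcal A(x^*)$ and $|x_j^k|>\varepsilon_k$ for all $j\notin\mathcal J$. For these $j$ we have $\xi_j^k\le\varepsilon_k/|x_j^k|<1$, so (3.2) gives $\eta_j^k=0$ and

$$-\frac{\partial L}{\partial x_j}(x^k,\lambda^k)=\mu_j^k\xi_j^k=\frac{\gamma_j\xi_j^k}{x_j^k}\ \longrightarrow\ 0.\tag{3.5}$$

Feasibility and the sign and complementarity conditions on $\lambda^k$ pass to the limit, so $x^*$ is a KKT point of (3.1). By the assumption on $\lambda^*$, its critical cone is $\ker B(x^*)$.

Let $H_k\triangleq\nabla_{xx}^2L(x^k,\lambda^k)$ and $d\in\ker B(x^k)$. Set $\delta_j\triangleq-\xi_j^kd_j/x_j^k$ for $j\notin\mathcal J$, and $\delta_j\triangleq0$ for $j\in\mathcal J$. Every product $\xi_jx_j$ and every $c_i$ with $i\in\mathcal E\cup\mathcal A(x^k)$ has derivative zero along $(d,\delta)$. Moreover, $\delta_j\ne0$ only if $0<\xi_j^k<1$. Thus $(d,\delta)$ is critical, and the SONC together with (3.3) and (3.5) yields

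$$d^TH_kd\ \ge\ 2\sum_{j\notin\mathcal J}\gamma_j\xi_j^k\left(\frac{d_j}{x_j^k}\right)^2\ \ge\ 0.$$

Let $r\triangleq\dim\ker B(x^*)$, which we may assume is positive. By (3.4), there are $n\times r$ matrices $Z_k$ with orthonormal columns and $B(x^k)Z_k=0$. A subsequence converges to a matrix $Z$ with orthonormal columns and $B(x^*)Z=0$, so these columns form a basis of $\ker B(x^*)$. The matrix $Z^T\nabla_{xx}^2L(x^*,\lambda^*)Z$ is a limit of the positive semidefinite matrices $Z_k^TH_kZ_k$, and is therefore positive semidefinite. □

### 3.3 The role of the rank condition

Theorem 4.9 of [3] concerns local minimizers that satisfy the SONC. It assumes that, for $i\in\mathcal E\cup\mathcal A(x^*)$, the multipliers $\lambda_i^*$ are nonzero and the gradients $\nabla c_i(x^*)$ are linearly independent. With the gradients taken in all variables, these assumptions do not suffice.

**Proposition 3.2.** *Let $n=3$, $\gamma=\mathbf 1_3$ and $f(x)=-(x_1-1)^2-2x_2$, with the single constraint $c(x)=x_2-x_1x_3=0$.*

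(a) *For $0<\varepsilon<1$, the pair $x=(1,\varepsilon,\varepsilon)$, $\xi=(\varepsilon,1,1)$ is a strict local minimizer of NLP($\varepsilon$) and satisfies the SONC with $\lambda=1$.*

(b) *At the limit $x^*=(1,0,0)$ we have $\nabla c(x^*)\ne0$, but the SONC for (3.1) fails for every choice of multipliers.*

*Proof.* At the given pair, $\nabla_xL(x,1)=(-\varepsilon,-1,-1)=-\xi$. The KKT conditions therefore hold with $\mu^+=\mathbf 1_3$, $\mu^-=0$ and $\eta=(0,1-\varepsilon,1-\varepsilon)$. A critical direction satisfies

$$\delta_2=\delta_3=0,\qquad \xi_jd_j+x_j\delta_j=0\quad(j=1,2,3),\qquad-\varepsilon d_1+d_2-d_3=0.$$

These equations give in turn $d_2=d_3=0$, $d_1=0$ and $\delta_1=0$, so the critical cone is $\{0\}$ and the SONC holds. A KKT point whose Hessian form is positive on all nonzero critical directions is a strict local minimizer [7, Theorem 12.6]. This condition holds vacuously here, which proves (a).

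For (b), we have $\nabla c(x^*)=(0,1,-1)$ and $\mathcal J=\{2,3\}$. The direction $e_1$ is critical for (3.1), and $e_1^T\nabla_{xx}^2L(x^*,\lambda)e_1=-2$ for every $\lambda$. □

The argument in [3] projects a critical direction of the piece onto the null space of the active functional gradients at $x^k$. The projection need not vanish on $\mathcal J$, and in this example it does not extend to a critical direction of the relaxation.

## 4 Conclusions and Outlook

For the polyhedral problem (1.1), the limit theorem of [3] follows from the convex combination (2.1) and the inequality (2.2). The same two lines identify a weighted $\ell_1$-norm that the limit uniquely minimizes. For nonlinear problems, second-order stationarity passes to the limit under convergent multipliers, strict complementarity and the rank condition (3.4).

These results are necessary conditions on the limits. They do not determine which limit a nonlinear programming solver will approach, and so they explain only part of the good numerical behavior reported in [3].

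## References

[1] M. Bucher and A. Schwartz, Second order optimality conditions and improved convergence results for a Scholtes-type regularization for a continuous reformulation of cardinality constrained optimization problems, arXiv:1709.01368.

[2] E.J. Candès, M.B. Wakin and S.P. Boyd, Enhancing sparsity by reweighted ℓ₁ minimization, *J. Fourier Anal. Appl.* 14 (2008) 877–905.

[3] M. Feng, J.E. Mitchell, J.-S. Pang, X. Shen and A. Wächter, Complementarity formulations of ℓ₀-norm optimization problems, *Pac. J. Optim.* 14 (2018) 273–305.

[4] C. Kanzow, A. Schwartz and F. Weiß, The sparse(st) optimization problem: Reformulations, optimality, stationarity, and numerical results, arXiv:2210.09589.

[5] S. Lämmel and V. Shikhman, Extended convergence analysis of the Scholtes-type regularization for cardinality-constrained optimization problems, arXiv:2212.14577.

[6] O.L. Mangasarian, Minimum-support solutions of polyhedral concave programs, *Optimization* 45 (1999) 149–162.

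[7] J. Nocedal and S.J. Wright, *Numerical Optimization*, Second edition, Springer, New York, 2006.

[8] F. Rinaldi, F. Schoen and M. Sciandrone, Concave programming for minimizing the zero-norm over polyhedral sets, *Comput. Optim. Appl.* 46 (2010) 467–486.

[9] S. Scholtes, Convergence properties of a regularization scheme for mathematical programs with complementarity constraints, *SIAM J. Optim.* 11 (2001) 918–936.

[10] H. Wang, H. Zeng and J. Wang, Relating ℓₚ regularization and reweighted ℓ₁ regularization, arXiv:1912.00723.

[11] S. Zhang and J. Xin, Minimization of transformed L₁ penalty: Theory, difference of convex function algorithm, and robust application in compressed sensing, arXiv:1411.5735.
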